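# The Exact Horizon Dependence of Kernel-Based Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based Q-learning (KQLearn; Yeh et al., 2023) runs value iteration with kernel ridge regression on fresh samples from a generative model. For smooth kernels, its published sample complexity grows as $H^7$, where $H=1/(1-\gamma)$, and its authors ask whether $H^3$ is attainable in the kernel setting. We show that the true exponent of the algorithm is six. For a general kernel, KQLearn finds an $\epsilon$-optimal policy from $\tilde O(H^6\epsilon^{-2}D)$ samples, where $D$ is the dimension needed to approximate the feature map to accuracy of order $\epsilon/H^2$. A matching lower bound holds on a fixed augmentation of any kernel whose RKHS contains the constants. It applies to every choice of sampling points, regularization and number of rounds. In finite rank, the exponent drops to five exactly when the convex hull of the features is a simplex. In particular, the classical phased Q-learning algorithm has exponent exactly five.

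## 1 Introduction

Reinforcement learning in large state-action spaces relies on function approximation. One of the oldest schemes is fitted value iteration: sample transitions, regress the current value estimate on them, repeat, and act greedily with respect to the last fit. A basic question is how many samples this scheme needs when the effective horizon $H$ is long.

The same answer has been recorded in three settings. The bounds for phased Q-learning in tabular models (Kearns and Singh, 1998, as tabulated by Sidford et al., 2018), for PPQ-Learning in linear models (Yang and Wang, 2019), and for KQLearn with smooth kernels (Yeh et al., 2023) all scale as $H^7/\epsilon^2$. The calculation behind them is also the same. With $J$ samples per round, the regression error is about $H/\sqrt J$. Worst-case error propagation multiplies it by $H^2$, and there are about $H$ rounds.

The factor $H^2$ is unavoidable for adversarial errors (Bertsekas and Tsitsiklis, 1996; Scherrer and Lesner, 2012). Xi and Xie (2026) recently showed that sampling noise also attains it when a single batch is reused. We show that KQLearn, which resamples in each round, never attains it. Its bias is multiplied by $H$, and its noise by $H^{3/2}$ in the worst case.

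### 1.1 Contributions

- We reduce the horizon factor in the error bound of KQLearn from $H^3$ to $H^{5/2}$, without changing the algorithm (Theorem 1). Tuning the regularization gives a further gain for rough kernels (Theorem 2).
- We prove a matching lower bound for every growth rate of the kernel's complexity (Theorem 4). No other sampling set, ridge parameter or number of rounds avoids it.
- We identify the finite-rank kernels for which the exponent is five instead of six (Theorem 3 and Corollary 1).

The lower bounds concern this algorithm and are not minimax bounds. Other algorithms reach $H^3$ in finite rank.

**Table 1.** Sample complexities, up to logarithms. Each entry in the last column is tight for the algorithm, in the worst case over the setting.

| Algorithm | Setting | Earlier bound | This paper |
|---|---|---|---|
| Phased Q-learning | tabular, $m$ state-actions | $mH^7\epsilon^{-2}$ | $mH^5\epsilon^{-2}$ |
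| PPQ-Learning | linear, run on $m$ anchors | $mH^7\epsilon^{-2}$ | $mH^5\epsilon^{-2}$ |
| KQLearn | exponential eigendecay | $H^7\epsilon^{-2}$ | $H^6\epsilon^{-2}$ |
| KQLearn | polynomial eigendecay of order $\beta$ | $H^{7+\frac6{\beta-1}}\epsilon^{-\frac{2\beta}{\beta-1}}$ | $H^{6+\frac4{\beta-1}}\epsilon^{-\frac{2\beta}{\beta-1}}$ |

### 1.2 Related Work

The minimax horizon dependence is $H^3$ in tabular models (Azar et al., 2013; Sidford et al., 2018) and in linear models with anchors (Yang and Wang, 2019). Li et al. (2024) found the exact exponent, four, for value estimation by stepsize-based tabular Q-learning. For kernels, Kayal et al. (2025) treat reward-free episodic learning, and Hu and Simchi-Levi (2026) determine the minimax Sobolev regret at a fixed horizon. We know of no earlier tight analysis of the algorithms in Table 1.

Two works are closest to ours. Xi and Xie (2026) prove that the classical guarantee for last-iterate fitted Q-iteration is tight, by constructing a cycle on one reused dataset. Our upper bound shows that this conclusion fails for resampled kernel regression. Kitamura et al. (2023) obtain $H^3$ in linear MDPs by variance-weighted regression. They observe that unweighted regression obstructs the total-variance argument in their upper bound. We prove that this obstruction costs KQLearn a factor $H$, and we determine when it occurs in finite rank.

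Several tools are borrowed:

- Treating sampled value iteration as an iteration of i.i.d. random maps follows Haskell et al. (2016).
- Martingale concentration for contracting random maps is standard (Dedecker and Fan, 2015).
- Bounding policy loss by a Bellman residual is due to Williams and Baird (1993).
- Our hard instance uses the waiting action of the classical examples cited above, and the slowly leaking state of Azar et al. (2013).

**Paper structure:** Sections 2 and 3 give the setting and the algorithm. Section 4 states the results, and Section 5 states the main lemmas. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Discounted Markov Decision Process

An MDP has states $\mathcal S$, actions $\mathcal A$, a known reward $r:\mathcal Z\to[0,1]$ on $\mathcal Z=\mathcal S\times\mathcal A$, and unknown transitions $P$. We write $PV(z)=\mathbb E_{s'\sim P(\cdot|z)}V(s')$. A policy $\pi$ is $\epsilon$-optimal if $\|V^*-V^\pi\|_\infty\le\epsilon$. A generative model returns an independent draw from $P(\cdot|z)$ for any queried $z$. All maxima below are assumed to be attained measurably.

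### 2.2 RKHS and Kernel Ridge Regression

Let $K$ be a kernel on $\mathcal Z$ with $K(z,z)\le1$, RKHS $\mathcal H_K$, and features $\phi(z)=K(\cdot,z)$. A *design* is a sequence $\mathcal U=(z_1,\dots,z_J)$, with repetitions allowed. Ridge regression predicts at $z$ by combining the observations with the weights
$$w(z)=(K_{\mathcal U}+\lambda^2I)^{-1}k_{\mathcal U}(z),$$
where $K_{\mathcal U}$ is the Gram matrix and $k_{\mathcal U}(z)=(K(z,z_j))_j$. For $\lambda=0$ we take the limit. Note that $w(z)$ is linear in $\phi(z)$. The posterior variance equals (Vakili et al., 2021a)
$$\Sigma_{\mathcal U}^2(z)=\Big\|\phi(z)-\sum_jw_j(z)\phi(z_j)\Big\|_{\mathcal H_K}^2+\lambda^2\|w(z)\|_2^2.\tag{1}$$

**Assumption 1.** For every $n\in\mathbb N$, the set $\phi(\mathcal Z)$ contains a $1/n$-net of size at most $C_0n^{d_0}$.

This follows from the discretization assumption of Yeh et al. (2023).

**Information gain and approximation dimension:** Let $\Gamma_\lambda(J)=\sup_{\mathcal U}\frac12\log\det(I+\lambda^{-2}K_{\mathcal U})$. Let $D_K(t)$ be the least dimension of a subspace of $\mathcal H_K$ within distance $t$ of every $\phi(z)$. Such a subspace splits $K_{\mathcal U}$ into a part of rank at most $D_K(t)$ and a part of trace at most $Jt^2$. As in Vakili et al. (2021b), this gives
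$$2\Gamma_\lambda(J)\le D_K(t)\log(1+J/\lambda^2)+Jt^2/\lambda^2.\tag{2}$$

### 2.3 Problem Formulation

We use the model of Yeh et al. (2023).

**Assumption 2.** The transitions have densities with respect to a measure of total mass $B$ on $\mathcal S$, and $\|P(s'|\cdot)\|_{\mathcal H_K}\le1$ for all $s'$.

It follows that the densities are at most $1$, that $\|PV\|_{\mathcal H_K}\le B\|V\|_\infty$, and that $\mathcal H_K$ contains the constants.

**Notation:** $\|\cdot\|_q$ is the $L^q$ norm of a random variable, and $\Pi$ is projection onto $[0,H]$. Constants $c,C>0$ may change from line to line. The notation $\tilde O$ hides $B,C_0,d_0$ and powers of $\log(H/\epsilon\delta)$.

## 3 Kernel Based Q-Learning

KQLearn builds its design greedily: $z_j$ maximizes the posterior variance given $z_1,\dots,z_{j-1}$. For $\lambda\ge1$, this ensures (Yeh et al., 2023, Appendix B.1)
$$\sup_z\Sigma^2_{\mathcal U}(z)\le\frac{2\Gamma_\lambda(J)}{J\log(1+\lambda^{-2})}\le\frac{4\lambda^2\Gamma_\lambda(J)}{J}.\tag{3}$$
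In each round $\ell=1,\dots,L$, it draws fresh states $s'_{\ell,j}\sim P(\cdot|z_j)$ and forms $\widehat P_\ell V(z)=\sum_jw_j(z)V(s'_{\ell,j})$. Starting from $Q_0=r$, it computes
$$V_{\ell-1}=\Pi\max_aQ_{\ell-1}(\cdot,a),\qquad Q_\ell=r+\gamma\widehat P_\ell V_{\ell-1}.$$
It returns the policy $\pi$ that is greedy for $Q_L$, having used $N=JL$ samples. We define $V_L$ from $Q_L$ in the same way.

## 4 Sample Complexity of KQLearn

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\lambda\ge1$, and put $q=2+\log(BC_0J^{d_0}/\delta)$. With probability at least $1-\delta$,
$$\|V^*-V^\pi\|_\infty\le C\big(B\lambda H^2+qH^{5/2}\big)\sqrt{\frac{\Gamma_\lambda(J)+1}{J}}+CH^2e^{-L/(2H)},$$
where $C$ is an absolute constant.

In the bound of Yeh et al. (2023), both terms in parentheses carry $H^3$. Here the bias is amplified less than the noise, so it pays to regularize heavily.

### 4.1 Sample Complexity

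**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\epsilon\le1$. With $\lambda=q\sqrt H$ and suitable $J,L$, KQLearn returns an $\epsilon$-optimal policy with probability at least $1-\delta$ from
$$N=\tilde O\Big(\frac{H^6}{\epsilon^2}\,D_K\Big(\frac{c\epsilon}{BH^2}\Big)\Big)\ \text{samples.}$$

**Specific kernels:** Suppose the Mercer eigenfunctions are uniformly bounded, as the information gain bounds used by Yeh et al. require. Truncating the Mercer series then gives $D_K(t)=O(t^{-2/(\beta-1)})$ when $\sigma_i=O(i^{-\beta})$, and a polylogarithmic $D_K$ under exponential decay.

Conversely, the integrated squared distance from $\phi$ to any $D$-dimensional subspace is at least $\sum_{i>D}\sigma_i$. So the first estimate is sharp when $\sigma_i\asymp i^{-\beta}$.

For the Matérn kernel on $[0,1]^d$, this lower estimate and interpolation on a grid (Wendland, 2004) give $D_K(t)\asymp t^{-d/\nu}$. The bound $H^{7+3d/\nu}\epsilon^{-2-d/\nu}$ therefore becomes $H^{6+2d/\nu}\epsilon^{-2-d/\nu}$.

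**Definition 1.** A kernel is *simplicial* of rank $m$ if there are *anchors* $z^1,\dots,z^m$, with linearly independent features, such that every $\phi(z)$ is a convex combination $\sum_i\chi_i(z)\phi(z^i)$.

**Theorem 3.** Let Assumption 2 hold, and let $K$ be simplicial with anchor Gram matrix $G$. Let $0<\lambda^2\le1/(\sqrt m\|G^{-1}\|)$ and $\epsilon\le1$. For suitable $J,L$, KQLearn returns an $\epsilon$-optimal policy with probability at least $1-\delta$ from
$$N\le C\,\frac{mH^5}{\epsilon^2}\log\frac{2m}{\delta}\,\log\frac{2H}{\epsilon}\ \text{samples.}$$
The same holds for $\lambda=0$ when the anchors are sampled equally often.

The last case is PPQ-Learning run on the anchors. For the tabular kernel it is phased Q-learning.

### 4.2 Optimality of the Sample Complexities

Let $\kappa$ be a continuous kernel on a compact metric space $\Omega$, with $\kappa(x,x)\le1$ and $1\in\mathcal H_\kappa$. We make it a kernel on state-actions by adding five tabular coordinates. Take
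$$\mathcal S=\{\mathsf W,\mathsf X,\mathsf Y,\mathsf G,\mathsf O\},\qquad\mathcal A=\{0,1\}\times\Omega.$$
At state $\mathsf X$, the action $(i,x)$ has feature $\phi(x)=\kappa(\cdot,x)$. The other pairs form five *cells*: $(\mathsf W,i=0)$, $(\mathsf W,i=1)$, $\mathsf Y$, $\mathsf G$ and $\mathsf O$. Each cell has one feature, and these five features are orthonormal and orthogonal to $\mathcal H_\kappa$. Call the resulting kernel $\kappa^+$. It satisfies $D_\kappa\le D_{\kappa^+}\le D_\kappa+5$.

For a kernel $k$ on $\Omega_0$ with the same properties as $\kappa$, we also define
$$k^\square\big((u,b),(u',b')\big)=k(u,u')\,\frac{1+b\cdot b'}{3}\qquad\text{on }\Omega_0\times\{0,1\}^2.$$
This adds two binary action coordinates that enter linearly. It satisfies $D_k(\sqrt3\,t)\le D_{k^\square}(t)\le3D_k(t)$.

A *configuration* consists of any design $\mathcal U$, greedy or not, any $\lambda\ge0$ and any $L$. It may depend on the kernel, $\gamma$ and $\epsilon$. It is *$\epsilon$-accurate* if its output is $\epsilon$-optimal with probability at least $0.99$, for every reward and every $P$ satisfying Assumption 2 with the uniform measure of mass $B$.

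**Theorem 4.** Let $B\ge B_0(\kappa)$, $H\ge H_0$ and $\epsilon\le\epsilon_0$. Every $\epsilon$-accurate configuration for $\kappa^+$ satisfies the following.

1. For every $\kappa$, $\;N\ge c\,H^5\epsilon^{-2}D_\kappa(C\epsilon/H^2)$.
2. If $\kappa=k^\square$ for any $k$, then $N\ge c\,H^6\epsilon^{-2}D_\kappa(C\epsilon/H^2)$.
3. If $\kappa$ has finite rank and is not simplicial, then $N\ge c\,H^6\epsilon^{-2}$.

The constants $c,C,H_0,\epsilon_0$ are absolute in parts 1 and 2. They may depend on $\kappa$ in part 3.

Part 2 matches Theorem 2 for every growth rate of $D_k$, up to logarithms and the constant inside $D$. Part 1, with the identity kernel on a finite set, matches Theorem 3. In finite rank we obtain a complete answer.

**Corollary 1.** Let $\kappa$ have finite rank. In the regime of Theorem 4, the least $N$ among $\epsilon$-accurate configurations for $\kappa^+$ is $\tilde\Theta(H^5/\epsilon^2)$ if $\kappa$ is simplicial, and $\tilde\Theta(H^6/\epsilon^2)$ otherwise.

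For example, an affine kernel has exponent five on a triangle, and six on a square or a disc.

## 5 Analysis

**Policy loss and the last increment:** The loss of the greedy policy is governed by how much the last round changes the values. Let $e_\ell=\|\widehat P_\ell V_{\ell-1}-PV_{\ell-1}\|_\infty$.

**Lemma 1.** Let $q\ge2$, and suppose $P(\cdot|z)\le\mu$ for all $z$, where $\mu$ is a measure with $\mu(\mathcal S)\le e^q$. If $\|e_\ell\|_q\le E$ for all $\ell$, and $\|V_L(s)-V_{L-1}(s)\|_q\le R$ for all $s$, then with probability at least $1-e^{-q}$,
$$\|V^*-V^\pi\|_\infty\le CH(E+R+\gamma^{L-1}).$$

**Concentration of the iterates:** The classical analysis amounts to taking $R\approx HE$. Because the rounds are i.i.d., however, $V_L$ and $V_{L-1}$ have almost the same mean. Only their fluctuations matter, and these accumulate in squares.

**Lemma 2.** Let $q\ge2$ and $b+\tau\le1/(2H)$. Suppose that every fixed bounded $V$ satisfies
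$$\|\mathbb E\widehat P_1V-PV\|_\infty\le b\|V\|_\infty,\qquad\big\|\,\|\widehat P_1V-\mathbb E\widehat P_1V\|_\infty\big\|_q\le\tau\|V\|_\infty.$$
Then $\|V_L(s)-V_{L-1}(s)\|_q\le6\sqrt q\,\tau H^{3/2}+He^{-(L-1)/(2H)}$ for every $s$.

For simplicial kernels, the law of total variance saves another $\sqrt H$. Let $\bar P_\ell V(z)=\sum_i\chi_i(z)\bar P_{\ell,i}V$, where $\bar P_{\ell,i}$ is the empirical law of the round-$\ell$ samples at anchor $i$. Let $\bar V_\ell$ be the iterates computed with $\bar P_\ell$.

**Lemma 3.** Let $q\ge2+\log m$. If each anchor $i$ is sampled $n_i\ge n\ge Hq$ times per round, then $\|\bar V_L(s)-\bar V_{L-1}(s)\|_q\le CH\sqrt{q/n}+\gamma^{L-1}H$ for every $s$.

**The hard instance:** The lower bound combines three effects.

1. When the features do not form a simplex, the estimate at a deterministic action borrows noise from random actions. This noise has size about $H/\sqrt J$.
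2. On a cycle of length two, even and odd rounds accumulate that noise independently. Consecutive iterates then differ by about $H^{3/2}/\sqrt J$.
3. A state that can wait before entering the cycle mistakes this difference for a gain from waiting. The stationary policy waits forever and loses about $H^{5/2}/\sqrt J$.

For the kernel $\kappa^+$, write $x_j\in\Omega$ for the design points at state $\mathsf X$, and $w(x)$ for the weights at $(\mathsf X,(i,x))$. These weights vanish on all other design points. Put $\omega=\sup_x\|w(x)\|_2$. Call $p\in\mathcal H_\kappa$ *admissible* if $0\le p\le\frac12$ and $\|p\|_{\mathcal H_\kappa}+\|1\|_{\mathcal H_\kappa}+\sqrt5\le B/5$.

**Lemma 4.** In the setting of Theorem 4, an $\epsilon$-accurate configuration has the following properties.

- (a) $L\ge H/2$.
- (b) $\omega\le C\epsilon/H^2$, and $\|w(x)\|_2^2\ge1/(4J)$ for all $x$.
- (c) $J\omega^2\ge c\,D_\kappa(C\epsilon/H^2)$.
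- (d) Suppose that $p$ is admissible, $p(x_0)=0$, and $\sum_jw_j(x_0)^2p(x_j)\ge\eta\|w(x_0)\|_2^2$ for some $\eta>0$. If $H\ge H_0(\eta)$, then $\|w(x_0)\|_2\le C_\eta\,\epsilon/H^{5/2}$.

## 6 Conclusion

The horizon exponent of KQLearn can be improved from seven to six, and in the worst case no further. In finite rank, simplicial features are exactly the case in which it falls to five. Reaching $H^3$ therefore requires a different algorithm, since tuning cannot achieve it. For an infinite-rank kernel that is not of the form $k^\square$, our bounds still differ by a factor $H$. Closing that gap kernel by kernel remains open.

## References

- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.
- Bertsekas, D. P. and Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*.
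- Boucheron, S., Bousquet, O., Lugosi, G., and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.*, 33.
- Dedecker, J. and Fan, X. (2015). Deviation inequalities for separately Lipschitz functionals of iterated random functions. *Stoch. Proc. Appl.*, 125.
- Haskell, W. B., Jain, R., and Kalathil, D. (2016). Empirical dynamic programming. *Math. Oper. Res.*, 41.
- Hu, H. and Simchi-Levi, D. (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
- Kayal, A., Vakili, S., Toni, L., and Bernacchia, A. (2025). Near-optimal sample complexity in reward-free kernel-based reinforcement learning. *AISTATS*.
- Kearns, M. and Singh, S. (1998). Finite-sample convergence rates for Q-learning and indirect algorithms. *NeurIPS*.
- Kitamura, T. et al. (2023). Regularization and variance-weighted regression achieves minimax optimality in linear MDPs: Theory and practice. *ICML*.
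- Li, G., Cai, C., Chen, Y., Wei, Y., and Chi, Y. (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. *Oper. Res.*, 72.
- Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theor. Probab.*, 22.
- Scherrer, B. and Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*.
- Sidford, A., Wang, M., Wu, X., Yang, L., and Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
- Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81.
- Vakili, S., Bouziani, N., Jalali, S., Bernacchia, A., and Shiu, D.-S. (2021a). Optimal order simple regret for Gaussian process bandits. *NeurIPS*.
- Vakili, S., Khezeli, K., and Picheny, V. (2021b). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
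- Wendland, H. (2004). *Scattered Data Approximation*.
- Williams, R. J. and Baird, L. C. (1993). Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University.
- Xi, S. and Xie, T. (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.
- Yang, L. and Wang, M. (2019). Sample-optimal parametric Q-learning using linearly additive features. *ICML*.
- Yeh, S.-Y., Chang, F.-C., Yueh, C.-W., Wu, P.-Y., Bernacchia, A., and Vakili, S. (2023). Sample complexity of kernel-based Q-learning. *AISTATS*.

## Appendix A: Proof of Theorems

### A.1 Proof of Theorem 1

Put $\eta=\sqrt{(\Gamma_\lambda(J)+1)/J}$. By (1), (3) and Assumption 2, the first condition of Lemma 2 holds with $b=2B\lambda\eta$. The same two displays give $\|w(z)\|_2\le2\eta$.

At a fixed $z$, Hoeffding's inequality bounds the $L^q$ norm of the noise $\sum_jw_j(z)\big(V(s'_{1,j})-PV(z_j)\big)$ by $C\sqrt q\,\eta\|V\|_\infty$. A $1/J$-net has at most $e^q$ points, so maximizing over it costs a factor $e$.

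The map $\phi(z)\mapsto w(z)$ has operator norm at most $1/(2\lambda)$. Moving $z$ to the net therefore changes the noise by at most $\frac1{2J}\cdot2\sqrt J\|V\|_\infty\le\eta\|V\|_\infty$. So the second condition of Lemma 2 holds with $\tau=C\sqrt q\,\eta$.

If $b+\tau>1/(2H)$, the claimed bound exceeds $H$ and is trivial. Otherwise, apply Lemma 2, and then Lemma 1 with $E=(b+\tau)H$ and the measure of Assumption 2. ∎

### A.2 Proof of Theorem 2

With $\lambda=q\sqrt H$, inequality (2) bounds the first term in Theorem 1 by
$$CBqH^{5/2}\sqrt{\frac{1+D_K(t)\log(1+J)}{J}}+CBH^2t.$$
Take $t=c\epsilon/(BH^2)$, $J=\tilde O(H^5D_K(t)/\epsilon^2)$ and $L=\lceil CH\log(2H/\epsilon)\rceil$. Here $D_K(t)\ge1$ because $\|\phi(z)\|\ge1/B$, and $\log D_K(t)$ is logarithmic by Assumption 1. ∎

### A.3 Proof of Theorem 3

The posterior variance is a strictly convex function of $\phi(z)$, so the greedy rule selects only anchor features. Let $\Lambda=\operatorname{diag}(n_i)$ hold the current counts. Since $\lambda^2\|G^{-1}\|\le1$,
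$$\frac{\Sigma^2_{\mathcal U}(z^i)}{\lambda^2}=\big[(\Lambda+\lambda^2G^{-1})^{-1}\big]_{ii}\in\Big[\frac1{n_i+1},\frac1{n_i}\Big].$$
The counts therefore never differ by more than two, and $n=\min_in_i\ge J/m-2$.

The ridge estimate is $\chi(z)^\top(\Lambda+\lambda^2G^{-1})^{-1}\Lambda\,(\bar P_{\ell,i}V)_i$. By the choice of $\lambda$, it differs from $\bar P_\ell V(z)$ by at most $\|V\|_\infty/n$. As $\bar P_\ell$ is stochastic, induction gives $\|V_\ell-\bar V_\ell\|_\infty\le H^2/n$. For $\lambda=0$ the two sequences coincide.

Let $q=2+\log(m/\delta)$ and $\mu=\sum_iP(\cdot|z^i)$. Hoeffding's inequality at the $m$ anchors gives $\|e_\ell\|_q\le CH\sqrt{q/n}$. By Lemmas 1 and 3, the loss is at most
$$C\big(H^2\sqrt{q/n}+H^3/n+H^2\gamma^{L-1}\big).$$
Take $n\asymp H^4q/\epsilon^2$ and $L\asymp H\log(2H/\epsilon)$. ∎

### A.4 Proof of Theorem 4 and Corollary 1

Part 1 follows from Lemma 4(a)–(c).

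For the other parts, define a *circuit* to be a family of points $x^1,\dots,x^n$ and admissible functions $p^1,\dots,p^n$ such that:

- $\sum_ic_i\phi(x^i)=0$, with every $c_i\ne0$;
- $p^i(x^i)=0$ for every $i$;
- for some $\eta_0>0$, $\max(p^i,p^{i'})\ge\eta_0$ on $\Omega$ whenever $i\ne i'$.

We claim that every point of a circuit satisfies
$$\|w(x^i)\|_2\le C\epsilon/H^{5/2},\tag{4}$$
with constants depending only on $n$, $(c_i)$ and $\eta_0$.

Fix a design point $x_j$. At most one index $i$ has $p^i(x_j)<\eta_0$. By linearity, $\sum_ic_iw_j(x^i)=0$, so the weight of that index is a bounded combination of the other weights. Hence
$$\sum_iw_j(x^i)^2p^i(x_j)\ge c\sum_iw_j(x^i)^2.$$
Summing over $j$, we find an index $i$ with
$$\|w(x^i)\|_2^2\ \ge\ \sum_jw_j(x^i)^2p^i(x_j)\ \ge\ \frac cn\max_{i'}\|w(x^{i'})\|_2^2.$$
Lemma 4(d) applies at this $x^i$, and the same display extends its conclusion to every $x^{i'}$. This proves (4).

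**Part 2.** For each $u$, the four points $(u,b)$ form a circuit. Indeed,
$$\phi(u,00)+\phi(u,11)=\phi(u,01)+\phi(u,10),$$
and the functions $p^b(u',b')=\|b'-b\|_1/4$ are affine in $b'$ and work with $\eta_0=\frac14$. Thus $\omega\le C\epsilon/H^{5/2}$, and Lemma 4(a),(c) give the result.

**Part 3.** Let $m$ be the rank. The convex hull of the features is compact and spans $\mathcal H_\kappa$. By Straszewicz's theorem, its exposed points are dense among its extreme points. If there were at most $m$ exposed points, the kernel would therefore be simplicial.

So there are $m+1$ exposed points. They are features, and they are linearly dependent. Choose a minimal dependent subfamily $\phi(x^1),\dots,\phi(x^n)$. Since $1\in\mathcal H_\kappa$, the exposing functionals give functions $p^i\in\mathcal H_\kappa$ with values in $[0,\frac12]$ that vanish exactly where $\phi(x)=\phi(x^i)$. They are admissible for large $B$, and compactness provides $\eta_0$.

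By (4) and Lemma 4(b), $1/(4J)\le C\epsilon^2/H^5$. Lemma 4(a) completes the proof.

For Corollary 1, note that $\kappa^+$ is simplicial when $\kappa$ is. In finite rank, Assumption 1 holds and $D_{\kappa^+}$ is bounded. Now combine Theorems 2, 3 and 4. ∎

## Appendix B: Proof of Lemmas

### B.1 Proof of Lemma 1 [Policy loss]

Let $a_\ell=\|V_\ell-V^*\|_\infty$. Then $a_\ell\le\gamma a_{\ell-1}+e_\ell$, so $\|a_\ell\|_q\le HE+\gamma^\ell H$.

Let $\mathcal T^\pi V=r^\pi+\gamma P^\pi V$. Since $\pi$ is greedy for $Q_L$ and $\mathcal T^\pi V_{L-1}$ takes values in $[0,H]$, we have $|V_L-\mathcal T^\pi V_{L-1}|\le e_L$. With $g=V_{L-1}-V_L$,
$$V_{L-1}-V^\pi=\sum_{t\ge0}(\gamma P^\pi)^t(V_{L-1}-\mathcal T^\pi V_{L-1})\le He_L+\|g\|_\infty+H\sup_zP|g|(z).$$
Here $\|g\|_\infty\le a_{L-1}+a_L$. By Jensen's inequality, $\sup_zP|g|(z)\le(\int|g|^qd\mu)^{1/q}$, and by Fubini's theorem the right side has $L^q$ norm at most $eR$. Adding $a_{L-1}$ and applying Markov's inequality to the $q$-th power proves the lemma. ∎

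### B.2 Proof of Lemma 2 [Concentration for general kernels]

Write $\widehat{\mathcal T}_\ell V=\Pi\max_a(r+\gamma\widehat P_\ell V)$ and $\rho=\gamma(1+b+\tau)\le1-1/(2H)$. Let $(V,V')$ be independent of round $\ell$. Applying the hypotheses conditionally to $V-V'$ gives
$$\big\|\,\|\widehat{\mathcal T}_\ell V-\widehat{\mathcal T}_\ell V'\|_\infty\big\|_q\le\rho\,\big\|\,\|V-V'\|_\infty\big\|_q.\tag{5}$$

Let $V^{(k)}_\ell$ be the iterates obtained when round $k$ is replaced by an independent copy. The bias cancels in $V_k-V_k^{(k)}$, so the supremum norm of this difference has $L^q$ norm at most $2\tau H$.

The $k$-th Doob martingale increment of $V_\ell(s)$ is
$$\Delta_k=\mathbb E\big[V_\ell(s)-V^{(k)}_\ell(s)\mid\text{rounds }1,\dots,k\big].$$
By (5), $\|\Delta_k\|_q\le2\tau H\rho^{\ell-k}$. Martingale increments satisfy $\|\sum_k\Delta_k\|_q^2\le(q-1)\sum_k\|\Delta_k\|_q^2$ for $q\ge2$ (Rio, 2009). Hence
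$$\|V_\ell(s)-\mathbb EV_\ell(s)\|_q\le\sqrt{8q}\,\tau H^{3/2}.$$

Finally, $V_L=\widehat{\mathcal T}_L\cdots\widehat{\mathcal T}_2V_1$, while $\widehat{\mathcal T}_L\cdots\widehat{\mathcal T}_2V_0$ has the law of $V_{L-1}$. So (5) gives $|\mathbb EV_L(s)-\mathbb EV_{L-1}(s)|\le\rho^{L-1}H$. The triangle inequality finishes the proof. ∎

### B.3 Proof of Lemma 3 [Concentration for simplicial kernels]

We use Theorems 2 and 4 of Boucheron et al. (2005). Let $F$ be a function of independent variables, and let $F_j'$ be its value after resampling variable $j$. Put $\mathcal V=\sum_j\mathbb E'(F-F'_j)_+^2$, where $\mathbb E'$ averages over the new variable. If $F-F_j'\le M$ for all $j$, then for $q\ge2$,
$$\|F-\mathbb EF\|_q\le C\sqrt{q\|\mathcal V\|_{q/2}}+CqM.\tag{6}$$

Take $F=\bar V_\ell(s)$. This is the optimal value of an empirical MDP with stages $k=\ell,\dots,0$. At stage $k\ge1$, that MDP draws an anchor $i\sim\chi(z)$ and then moves to a uniformly chosen round-$k$ sample of that anchor. Let $\mu_k(i)$ be the probability of drawing anchor $i$ at stage $k$ under the greedy policy, which is optimal from every state and stage.

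Replace one round-$k$ sample $s'$ at anchor $i$ by a new draw $s''$. Keeping the old policy shows that
$$F-F'\le\gamma^{\ell-k+1}\frac{\mu_k(i)}{n_i}\big(\bar V_{k-1}(s')-\bar V_{k-1}(s'')\big).$$
Thus we may take $M=H/n$, and
$$\mathcal V\le\frac1n\sum_{k,i}\gamma^{2(\ell-k+1)}\mu_k(i)\big(\hat\sigma_{ki}^2+\sigma_{ki}^2+\Delta_{ki}^2\big).$$
Here $\hat\sigma^2_{ki}$ and $\sigma^2_{ki}$ are the empirical and true variances of $\bar V_{k-1}$ at anchor $i$, and $\Delta_{ki}$ is the difference between its empirical and true means.

Condition on the earlier rounds. By the inequalities of Hoeffding and Bernstein, with probability at least $1-3e^{-t}$,
$$\Delta_{ki}^2\le H^2t/n\qquad\text{and}\qquad\sigma_{ki}^2\le2(\hat\sigma_{ki}^2+\Delta_{ki}^2)+CH^2t/n.$$
After a union bound over $i$, the bracket in the bound on $\mathcal V$ is at most $3\hat\sigma_{ki}^2+E_k$, where $\|E_k\|_q\le CH^2q/n$.

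By the law of total variance, $\sum_{k,i}\gamma^{2(\ell-k+1)}\mu_k(i)\hat\sigma_{ki}^2$ is at most the variance of the return in the empirical MDP. That variance is at most $H^2$. Therefore
$$\|\mathcal V\|_{q/2}\le\frac{CH^2}{n}\Big(1+\frac{Hq}{n}\Big),$$
and (6) gives $\|F-\mathbb EF\|_q\le CH\sqrt{q/n}$. The means at rounds $L$ and $L-1$ are compared as in B.2, now with contraction factor $\gamma$. ∎

### B.4 Proof of Lemma 4 [Consequences of accuracy]

Put $\delta=0.01$ and $\alpha=\epsilon/H$. All $O(\cdot)$ constants are absolute. We choose $\epsilon_0$ small and $H_0$ large relative to them.

In every instance below, the five cells have deterministic transitions. If a cell contains $n$ design points, then $\widehat P_\ell V$ there equals $V(\text{next state})$ multiplied by $n/(n+\lambda^2)$, which we read as $0$ when $n=0$. Denote these factors by $\theta_0,\theta_1,\theta_{\mathsf Y},\theta\in[0,1]$ for the cells $(\mathsf W,0),(\mathsf W,1),\mathsf Y,\mathsf G$.

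The state $\mathsf O$ is absorbing with reward $0$, so $V_\ell(\mathsf O)=0$. The state $\mathsf G$ is also absorbing. Let
$$h_n(t)=\sum_{k<n}(\gamma t)^k,\qquad h=h_L(\theta).$$
Then $V_{L-1}(\mathsf G)=r(\mathsf G)\,h$.

A *core* specifies the MDP on $\{\mathsf X,\mathsf Y,\mathsf O\}$:

- From $\mathsf X$, action $x$ leads to $\mathsf O$ with probability $p(x)$ and otherwise to $\mathsf Y$, where $p$ is admissible.
- The state $\mathsf Y$ has reward $\frac12$. It is either absorbing or leads to $\mathsf X$.

Admissibility ensures Assumption 2. The iterates on the core do not depend on how $\mathsf W$ and $\mathsf G$ are specified. We use those two states to test the core.

**Step 1: the tabular factors.** We show that
$$h\ge(1-4\epsilon)H,\qquad\theta_0,\theta_1\ge\tfrac12,\qquad|\theta_0-\theta_1|=O(\alpha),\qquad\theta_1\ge\theta-O(\alpha/H).\tag{7}$$
In the three tests of this step, the iterates at $\mathsf W$ are deterministic.

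First, let $(\mathsf W,i)$ lead to $\mathsf G$ with reward $0$, where $r(\mathsf G)=1/H$. Let the other action lead to $\mathsf O$ with reward $\gamma-2\epsilon$. Action $i$ must be chosen, so $\theta_ih/H\ge1-4\epsilon$. This gives the first two claims. Since $h\le\min\{L,\,H(1-\gamma^L),\,1/(1-\gamma\theta)\}$, it also gives
$$L\ge H/2,\qquad\gamma^L\le4\epsilon,\qquad1-\theta=O(\alpha).\tag{8}$$
In particular, (a) holds.

Second, let both actions lead to $\mathsf G$, where $r(\mathsf G)=1$. Give them the rewards $0$ and $2\epsilon$, in either order. Accuracy forces $\gamma h|\theta_0-\theta_1|\le2\epsilon$.

Third, suppose $\varrho=\theta_1/\theta<1$, since otherwise the last claim is trivial. Let $(\mathsf W,0)$ lead to $\mathsf G$, with reward $\frac12$ at both. Let $(\mathsf W,1)$ return to $\mathsf W$ with reward $\frac12+2\alpha$. Accuracy forces
$$Q_L(\mathsf W,1)\ge Q_L(\mathsf W,0)=\tfrac12+\tfrac12\sum_{t=1}^L\gamma^t\theta_0\theta^{t-1}.$$
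Unrolling the recursion, $Q_L(\mathsf W,1)$ is the estimated value of waiting $k$ times and then leaving, for some $1\le k\le L+1$. In that value, time $t$ has weight $(\gamma\theta_1)^t$ if $t\le k$, and weight $\gamma^t\theta_0\theta^{t-1}\varrho^k$ if $t>k$. Using $|\theta_0-\theta_1|=O(\alpha)$, we get
$$\sum_{t=1}^L\gamma^t\theta_0\theta^{t-1}\big(1-\varrho^{\min(k,t-1)}\big)\le O(\alpha)\min(k,H).$$
Put $k'=\min(k,H/4)$ and keep only the terms with $H/4+1\le t\le H/2$. This gives $1-\varrho^{k'}\le O(\alpha/H)\,k'\le\frac12$. Taking logarithms, $\log(1/\varrho)=O(\alpha/H)$, which completes (7).

**Step 2: two tests of a core.** Let $s$ be a core state with $\rho:=V^*(s)/H\in[\frac18,\frac78]$. We claim that
$$V_{L-1}(s)=\rho h+O(\epsilon)\quad\text{with probability}\ge1-2\delta,\tag{9}$$
$$\rho+\gamma\theta V_{L-2}(s)-V_{L-1}(s)\le O(\alpha)\quad\text{with probability}\ge1-\delta.\tag{10}$$

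For (9), let $(\mathsf W,0)$ lead to $s$ and $(\mathsf W,1)$ lead to $\mathsf G$, both with reward $0$. Accuracy in the two cases $r(\mathsf G)=\rho\pm3\alpha$ places $\theta_0V_{L-1}(s)$ between the two numbers $\theta_1h(\rho\pm3\alpha)$. Now use (7).

For (10), let $(\mathsf W,0)$ lead to $s$ with reward $\rho$. Let $(\mathsf W,1)$ return to $\mathsf W$ with reward $\rho-2\alpha$. Waiting forever loses $2\epsilon$. Also $V_{L-1}(\mathsf W)\ge\rho+\gamma\theta_0V_{L-2}(s)$. So with probability at least $1-\delta$,
$$-2\alpha+\gamma\theta_1\big(\rho+\gamma\theta_0V_{L-2}(s)\big)\le\gamma\theta_0V_{L-1}(s).$$
Divide by $\gamma\theta_0$ and use (7).

Applying (9) to an absorbing $\mathsf Y$ gives $h_L(\theta_{\mathsf Y})=h+O(\epsilon)$. The function $h_L$ is increasing, with derivative at least $cH^2$ on $[1-1/H,1]$. Hence
$$|\theta_{\mathsf Y}-\theta|=O(\alpha/H).\tag{11}$$

**Step 3: one round at $\mathsf X$.** Write $v_\ell=V_\ell(\mathsf X)$, $y_\ell=V_\ell(\mathsf Y)$ and
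$$M_\ell(x)=\sum_jw_j(x)\mathbf 1\{s'_{\ell,j}=\mathsf Y\}.$$
Then $Q_\ell(\mathsf X,x)=r(\mathsf X,x)+\gamma M_\ell(x)y_{\ell-1}$. The functions $M_\ell$ are i.i.d., and their law depends on the instance only through $p$.

Let $p(x_0)\le\min p+1/(4H)$. We claim that, for each $\ell$, with probability at least $1-4\delta$,
$$\max_xM_\ell(x)=1-\min p+O(\alpha),\qquad M_\ell(x_0)=1-p(x_0)+O(\alpha).\tag{12}$$
It suffices to take $\ell=L-1$ and $\mathsf Y$ absorbing. Then $y:=y_{L-2}=h_{L-1}(\theta_{\mathsf Y})/2=h/2+O(\epsilon)$, by (8).

With zero reward at $\mathsf X$, test (9) reads
$$\Pi[\gamma y\max_xM_\ell(x)]=\gamma(1-\min p)h/2+O(\epsilon).$$
The right side lies strictly inside $[0,H]$, so the first claim follows.

Now keep the same samples and use the reward
$$r(\mathsf X,x)=\tfrac12\mathbf 1\{x=x_0\}.\tag{13}$$
Test (9) gives
$$\max\big\{\tfrac12+\gamma yM_\ell(x_0),\ \gamma y\max_xM_\ell(x)\big\}=\tfrac12+\gamma y(1-p(x_0))+O(\epsilon).$$
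By the first claim, the second entry is at most $\frac18+\gamma y(1-p(x_0))+O(\epsilon)$. So the first entry attains the maximum, which proves (12). We use the reward (13) from now on.

**Step 4: proof of (b).** Take $p\equiv\frac12$, any $x_0$, and $\mathsf Y$ absorbing. Then $\rho=\frac1{2H}+\frac\gamma4$ at $\mathsf X$. Write $M_\ell(x_0)=\bar M+\zeta_\ell$, where $\bar M$ is the mean.

The variable $\zeta_\ell$ is a Rademacher sum with standard deviation $\|w(x_0)\|_2/2$. By its symmetry and (12), $\bar M=\frac12+O(\alpha)$. Thus $\sum_jw_j(x_0)=2\bar M\ge\frac12$, and Cauchy–Schwarz gives $\|w(x_0)\|_2^2\ge1/(4J)$.

When (12) holds in rounds $L-2$ and $L-1$, we have $v_\ell=\frac12+\gamma M_\ell(x_0)y_{\ell-1}$ in both. By (11), $\gamma\theta y_{L-3}-y_{L-2}=-\frac12+O(\alpha)$. Substituting into (10), the deterministic terms cancel up to $O(\alpha)$. Hence, with probability at least $1-9\delta$,
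$$\gamma^2\theta y_{L-3}\zeta_{L-2}-\gamma y_{L-2}\zeta_{L-1}\le O(\alpha).$$
The left side is a Rademacher sum with standard deviation at least $cH\|w(x_0)\|_2$. By the Paley–Zygmund inequality, it is at least half its standard deviation with probability at least $3/32>9\delta$. So $\|w(x_0)\|_2=O(\alpha/H)$, which proves (b).

**Step 5: the cycle.** Now let $\mathsf Y$ lead to $\mathsf X$, and suppose $p_0:=p(x_0)\le1/(4H)$. The action $x_0$ is optimal, and
$$V^*(\mathsf X)=\frac{1+\gamma(1-p_0)}{2\big(1-\gamma^2(1-p_0)\big)}\in[H/8,H/2].\tag{14}$$
This expression has slope at most $-cH^2$ in $p_0$.

Again write $M_\ell(x_0)=\bar M+\zeta_\ell$. By (12), (b) and Chebyshev's inequality, $\bar M=1-p_0+O(\alpha)$.

Both $M_\ell(x_0)$ and $\max_xM_\ell(x)$ are convex, $\omega$-Lipschitz functions of independent bits. Such a function deviates from its median by more than $t$ with probability at most $4e^{-t^2/(4\omega^2)}$ (Talagrand, 1995). The medians are located by (12). So, by (b), outside an event of probability $Ce^{-cH^2/\epsilon^2}$,
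$$\max_xM_\ell(x)\le1+\frac1{16H},\qquad M_\ell(x_0)\ge1-\frac5{16H}.$$
When these inequalities hold, $x_0$ is greedy and the projection is inactive, whatever the value of $y_{\ell-1}\in[0,H]$. Therefore
$$v_\ell=\tfrac12+\gamma(\bar M+\zeta_\ell)y_{\ell-1}+\xi_\ell,\qquad y_\ell=\tfrac12+\gamma\theta_{\mathsf Y}v_{\ell-1},$$
where $\xi_\ell$ vanishes outside the exceptional event and $|\xi_\ell|\le H(1+|M_\ell(x_0)|)$. Cauchy–Schwarz gives $\mathbb E|\xi_\ell|=O(\alpha/H)$.

Without $\zeta$ and $\xi$, the recursion has the solution
$$\bar v_\ell=\tfrac12\sum_{k\le\ell}\gamma^k\bar M^{\lceil k/2\rceil}\theta_{\mathsf Y}^{\lfloor k/2\rfloor},\qquad\bar y_\ell=\tfrac12\sum_{k\le\ell}\gamma^k\bar M^{\lfloor k/2\rfloor}\theta_{\mathsf Y}^{\lceil k/2\rceil}.\tag{15}$$
Both are at most $H$. With $\vartheta=\gamma^2\bar M\theta_{\mathsf Y}\in[1-3/H,\,1-1/H]$, and $v_{-1}=\bar v_{-1}=0$, we have for $\ell\ge1$
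$$v_\ell-\bar v_\ell=\vartheta(v_{\ell-2}-\bar v_{\ell-2})+\gamma\zeta_\ell y_{\ell-1}+\xi_\ell.$$
Since $\mathbb E|\zeta_\ell|\le\omega$, this gives $\mathbb E|v_\ell-\bar v_\ell|=O(\epsilon)$, and hence $\mathbb E|y_\ell-\bar y_\ell|=O(\epsilon)$.

The variable $\zeta_\ell$ is independent of $y_{\ell-1}$. Replacing $y_{\ell-1}$ by $\bar y_{\ell-1}$ thus costs $O(\omega\epsilon)=O(\alpha/H)$ per round in $L^1$. Summing over rounds,
$$\mathbb E|v_\ell-\bar v_\ell-\Xi_\ell|=O(\alpha),\qquad\Xi_\ell=\gamma\sum_{0\le k<\ell/2}\vartheta^k\,\bar y_{\ell-2k-1}\,\zeta_{\ell-2k}.\tag{16}$$

Write $\bar v_{L-1}=\Psi(\bar M)$. By (15) and (8), $cH^2\le\Psi'\le CH^2$ on $[1-\frac1{2H},1+\frac1{2H}]$. Test (9), together with Markov's inequality for $|v_{L-1}-\bar v_{L-1}|$, gives the deterministic relation
$$\Psi(\bar M)=hV^*(\mathsf X)/H+O(\epsilon).\tag{17}$$

**Step 6: proof of (c).** Let $\|f\|_{\mathcal H_\kappa}\le1$ and $\|f\|_\infty\le1/(8H)$, and put $\|f\|_{\mathcal U}^2=\sum_jf(x_j)^2$. Apply (17) at any $x_0$ to the two functions $p=1/(8H)\pm f$.

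By (14), the two optimal values differ by at least $cH^2|f(x_0)|$. The two means $\bar M$ differ by $2|\sum_jw_j(x_0)f(x_j)|\le2\omega\|f\|_{\mathcal U}$. Hence
$$\|f\|_\infty\le C\omega\|f\|_{\mathcal U}+C\epsilon/H^2.$$
For a general $f\ne0$, apply this to $f/\max\{\|f\|_{\mathcal H_\kappa},8H\|f\|_\infty\}$, and absorb the resulting term $O(\alpha)\|f\|_\infty$ into the left side. We obtain
$$\|f\|_\infty\le a\|f\|_{\mathcal U}+t\|f\|_{\mathcal H_\kappa},\qquad a=C\omega,\quad t=C\epsilon/H^2.$$

Let $\mathcal E$ be spanned by the eigenvectors of $\sum_j\phi(x_j)\otimes\phi(x_j)$ with eigenvalue at least $(t/a)^2$.

- For $f\perp\mathcal E$, we have $\|f\|_\infty\le2t\|f\|_{\mathcal H_\kappa}$. So every feature is within $2t$ of $\mathcal E$, and $\dim\mathcal E\ge D_\kappa(2t)$.
- For $f\in\mathcal E$, we have $\|f\|_\infty\le2a\|f\|_{\mathcal U}$. So a $\|\cdot\|_{\mathcal U}$-orthonormal basis $(f_i)$ of $\mathcal E$ satisfies $\sum_if_i(x)^2\le4a^2$ at every $x$. Summing over the design gives $\dim\mathcal E\le4a^2J$.

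Together these prove (c).

**Step 7: proof of (d).** Here $p_0=0$, so $V^*(\mathsf X)=H/2$. By (17) and Step 2,
$$\Psi(\bar M)=h/2+O(\epsilon)=\Psi(\theta_{\mathsf Y})+O(\epsilon).$$
Thus $|\bar M-\theta_{\mathsf Y}|=O(\alpha/H)$. The two sums in (15) differ only in their odd terms, so $|\bar y_\ell-\bar v_\ell|\le H|\bar M-\theta_{\mathsf Y}|=O(\alpha)$. With (11), this gives
$$\tfrac12+\gamma\theta\bar v_{L-2}-\bar v_{L-1}=O(\alpha).$$

Insert (16) into the waiting test (10) and apply Markov's inequality to the remainder. With probability at least $1-2\delta$,
$$\Xi:=\gamma\theta\,\Xi_{L-2}-\Xi_{L-1}\le O(\alpha).$$

The sums $\Xi_{L-2}$ and $\Xi_{L-1}$ use rounds of opposite parity, so no terms cancel. We can therefore write $\Xi=\sum_{\ell<L}a_\ell\zeta_\ell$ with deterministic coefficients $|a_\ell|\le H$. Since $L\ge H/2$, we have $|a_\ell|\ge cH$ for $L-H/4\le\ell<L$. By hypothesis,
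$$\operatorname{Var}\zeta_\ell=\sum_jw_j(x_0)^2p(x_j)(1-p(x_j))\ge\tfrac\eta2\|w(x_0)\|_2^2.$$

So $\Xi$ has standard deviation at least $c\sqrt\eta\,H^{3/2}\|w(x_0)\|_2$. It is a sum of independent centered terms, one for each sample, each bounded by $H\|w(x_0)\|_2$. By the Berry–Esseen theorem, its standardized distribution function is within $C/\sqrt{\eta H}$ of the normal one. For $H\ge H_0(\eta)$, it therefore exceeds its standard deviation with probability at least $0.1>2\delta$. It follows that
$$\sqrt\eta\,H^{3/2}\|w(x_0)\|_2=O(\epsilon/H),$$
which is (d). ∎
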